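# How Much Is the Knowledge of an Embedding Worth? A Perspective from Congruent Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much a model loses by being invariant to orthogonal transformations of its embedding space. Consider vocabularies of $V$ tokens in an even dimension $d$. The worst-case log-loss regret of the best invariant sequence-to-sequence model is $\frac d2\log V+O(d^2\log d)$, with no dependence on sequence length. The worst-case leave-one-out error of the best orthogonally equivariant learner on $m$ examples is $\frac1m\big(\frac d4\log_2V+O(d^2\log d)\big)$. Both results come from a sharp bound on the number of token sequences that share a Gram matrix. This bound proves the Erdős–Purdy conjecture on congruent simplices for point sets on a sphere, in every even dimension. For arbitrary sets of $V$ points, it gives the conjectured bound up to a factor $\sqrt V$.

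## 1 Introduction

Many learning systems have no preferred basis in the space where their inputs lie. Kernel methods built on inner products are one example. Gradient descent on a fully connected network with Gaussian initialization is another (Ng, 2004; Li et al., 2021). The target function, however, is usually tied to one particular embedding of the data. A symmetric system has to recover this missing information, and we want to know the price.

Ma & Ying (2022) give a useful description of what is missing. They supply a sequence-to-sequence (seq2seq) function with a matrix $Z$ of *knowledge*, which rotates together with the input sequence $X$. Using a Householder reflection and invariant theory, they show that the coefficients of an orthogonally equivariant function depend only on the inner products among the columns of $X$ and $Z$. They use this to explain the form of self-attention. We use it to measure information: without knowledge, two sentences with the same Gram matrix $X^TX$ cannot be told apart.

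In this work, the tokens come from a vocabulary of $V$ vectors in $\mathbb R^d$. Let $N$ be the largest number of sentences with a common Gram matrix. We first show that $\log N$ is exactly the worst-case regret of an invariant model. A sentence is determined by its Gram matrix and at most $d$ of its tokens, so $N\le V^d$. Regular polygons in orthogonal planes give $N$ of order $V^{d/2}$ for even $d$. Deciding which exponent is right contains the spherical case of a conjecture of Erdős & Purdy (1975). Our main result is that every vocabulary satisfies
$$N\le (3d)^{13d^2}\,V^{d/2}.$$
So, in the worst case and to leading order, the embedding is worth half a token per dimension. With a fixed knowledge matrix $Z$, the same holds with $d$ replaced by $d-\operatorname{rank}Z$.

We then turn from models to learning algorithms, and obtain the optimal leave-one-out error of orthogonally equivariant learners, including its leading constant. Finally, we discuss the range of parameters in which these statements are informative.

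## 2 Background and related work

### 2.1 Learning under symmetries

An orthogonally invariant function of several vectors is a function of their inner products (Weyl, 1946; Villar et al., 2021). The statistical cost of this symmetry was studied by Ng (2004), Warmuth & Vishwanathan (2005), and Abbe & Boix-Adserà (2022). Li et al. (2021) give tasks that need $\Omega(d^2)$ samples for equivariant learners and $O(1)$ samples for convolutional networks. These works establish separations on particular tasks. We ask for the worst-case cost as a function of the vocabulary size.

The closest work on language models is that of Huang et al. (2023). They study models invariant to permutations of the vocabulary, and show that averaging over permutations gives a model whose predictions approach the true ones on long contexts. Our Proposition 1 uses the same averaging idea, which is standard in universal coding (Shtarkov, 1987). In our setting, the difficulty is to bound the number of terms in the average.

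### 2.2 Congruent simplices

Erdős & Purdy (1975) conjectured that, for even $d\ge4$, any $V$ points in $\mathbb R^d$ span $O(V^{d/2})$ congruent copies of a given simplex. This order is attained by Lenz's construction, which places the points on orthogonal circles of one sphere. See Brass et al. (2005) for the history and for applications to pattern matching.

Agarwal & Sharir (2002) proved the bound $O(V^{d/2+\varepsilon})$ for $d\le7$ and simplices of dimension at most $d-2$. For general $d$, a preprint of Frankl & Kupavskii (2021) announces $O(V^{3d/4})$ for simplices of dimension less than $d$. To our knowledge, the exponent $d/2$ was not known in general dimension, even on a sphere.

Our proof draws on several known ideas. An infinitesimal rotation is an antisymmetric matrix, and each of its free entries appears in two columns. Shearer's inequality (Chung et al., 1986) therefore suggests an exponent $1/2$ per column. This exponent appears in continuous inequalities on the sphere and the rotation group (Carlen et al., 2004; Barthe et al., 2011), and exponents of this kind appear in joints problems (Chao & Yu, 2024). We also use conditionally independent copies, as in Kővári et al. (1954) and Zhang & Yeung (1998). None of these results is needed as a black box.

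**Remark 1.** Sequences are matrices whose columns are the tokens. Logarithms are natural unless a base is shown.

## 3 The price of invariance in the embedding space

In this section, we first reduce the regret of invariant models to a counting problem (Proposition 1). We then solve the counting problem (Propositions 2 and 3).

### 3.1 Invariant models with knowledge

A *vocabulary* is a finite set $\mathcal E\subset\mathbb R^d$. A *seq2seq model* $p$ assigns to each $X\in\bigcup_n\mathcal E^n$ a distribution $p(\cdot\mid X)$ on a countably infinite set of output sentences. As in translation, the outputs do not share the embedding of the inputs.

**Definition 1.** A model $q(y\mid X,Z)$, defined for all real matrices $X$ and $Z$ with $d$ rows, is *invariant* if $q(y\mid QX,QZ)=q(y\mid X,Z)$ for every orthogonal $Q$. For a fixed knowledge matrix $Z$, the *regret of invariance* is
$$\operatorname{Reg}(\mathcal E,Z)=\sup_p\ \inf_{q\text{ invariant}}\ \sup_{X,y:\ p(y\mid X)>0}\ \log\frac{p(y\mid X)}{q(y\mid X,Z)}.$$
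The case $Z=0$ means no knowledge.

The model $q$ is chosen after $p$ and has unlimited capacity, so the regret is caused by the symmetry alone.

For example, embed "east", "north", "west" and "south" as $e_1,e_2,-e_1,-e_2\in\mathbb R^2$, and let $p$ translate them into French. Eight two-word sentences have the identity as their Gram matrix. An invariant model without knowledge treats all eight alike, so it gives one of the correct translations probability at most $1/8$.

In general, for $X\in\mathcal E^n$, let
$$[X]=\{X'\in\mathcal E^n:\ X'^TX'=X^TX,\ Z^TX'=Z^TX\}.$$
Let $N(\mathcal E,Z)$ be the largest size of $[X]$ over all $n$ and $X$. It is finite by Proposition 3 below.

**Proposition 1.** $\operatorname{Reg}(\mathcal E,Z)=\log N(\mathcal E,Z)$.

*Proof.* Define $q(\cdot\mid X,Z')$ as the average of $p(\cdot\mid X')$ over all $X'\in\mathcal E^n$ for which $[X',Z]$ and $[X,Z']$ have the same Gram matrix. If there is no such $X'$, use a fixed distribution. This model is invariant, and $q(y\mid X,Z)\ge p(y\mid X)/|[X]|$ for $X\in\mathcal E^n$.

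Conversely, let $p$ map distinct inputs to distinct deterministic outputs. Matrices with equal Gram matrices differ by an orthogonal transformation, so an invariant $q$ is constant on $[X]$. It therefore gives one of the $|[X]|$ correct outputs probability at most $1/|[X]|$. ∎

### 3.2 Counting sequences with a given Gram matrix

The following proposition is the main result of the paper. Its proof is in Appendix A.

**Proposition 2.** Let $2\le k\le d+1$, and let $A_1,\dots,A_k\subset\mathbb R^d$ have at most $V$ points each. Let $J\subset A_1\times\dots\times A_k$ consist of affinely independent tuples $(x_1,\dots,x_k)$, all with the same distances $\|x_i-x_j\|=\delta_{ij}$. Then
$$|J|\ \le\ (3d)^{13d^2}\ V^{(d+1-k)/2}\ \prod_{i=1}^k|A_i|^{1/2}.$$

The proof takes a random tuple of $J$ and treats the other vertices as knowledge about $x_j$. When $k=d+1$, this knowledge determines $x_j$ up to a reflection. With sufficient probability, it still does so after the earlier and later vertices are drawn independently given $x_j$. This yields the factors $|A_j|^{1/2}$.

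When $k\le d$, the vertices can also move in $d+1-k$ normal directions. We show that two vertices can move in nonorthogonal normal directions only if they share information. A greedy argument then charges a factor $V^{1/2}$ to each normal direction.

**Proposition 3.** Fix $Z$, and let $r=d-\operatorname{rank}Z\ge1$. Every vocabulary of at most $V$ tokens satisfies
$$\operatorname{Reg}(\mathcal E,Z)=\log N(\mathcal E,Z)\le\frac r2\log V+13r^2\log(3r).$$
If $V\ge r\ge2$, some vocabulary of at most $V$ unit vectors satisfies
$$\operatorname{Reg}(\mathcal E,Z)\ge\Big\lfloor\frac r2\Big\rfloor\log\frac Vr.$$
In particular, for even $r$ the worst-case regret is $\frac r2\log V+O(r^2\log r)$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(Z)^\perp\cong\mathbb R^r$. All $X'\in[X]$ have the same component in $\operatorname{span}(Z)$. Their projections $\Pi X'$ therefore have the same Gram matrix, and hence the same linear relations among columns.

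Choose a maximal linearly independent set of columns of $\Pi X$, of size $t\le r$. Each $X'\in[X]$ is determined by the corresponding $t$ columns of $\Pi X'$. If $t=0$, then $|[X]|=1$. Otherwise these columns and the origin form an affinely independent tuple with fixed distances. Apply Proposition 2 in $\mathbb R^r$, with $k=t+1$, $A_1=\{0\}$, and $A_i=\Pi\mathcal E$ for $i\ge2$. This gives
$$|[X]|\le(3r)^{13r^2}\,V^{(r-t)/2}\,V^{t/2}.$$

For the lower bound we use Lenz's construction. Take $b=\lfloor r/2\rfloor$ orthogonal planes in $\operatorname{span}(Z)^\perp$, and put $\lfloor V/b\rfloor\ge V/r$ unit vectors in each. All sentences of length $b$ whose $i$-th token lies in the $i$-th plane have $X^TX=I$ and $Z^TX=0$. ∎

**Remark 2.** Suppose the outputs have length $\ell$. By the chain rule, the model $q$ of Proposition 1 has average next-token KL divergence from $p$ at most $\operatorname{Reg}(\mathcal E,Z)/\ell$, on every input.

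#### A perspective from geometry

The same bounds can be stated without reference to models.

**Proposition 4.** A set of $V$ points on a sphere in $\mathbb R^d$ spans at most $(3d)^{13d^2}V^{d/2}$ congruent copies of any simplex. An arbitrary set of $V$ points in $\mathbb R^d$ spans at most $(3d)^{13d^2}V^{(d+1)/2}$.

*Proof.* For the first statement, move the center of the sphere to the origin. Congruent simplices, suitably ordered, then have the same Gram matrix, and Proposition 3 applies with $Z=0$. The second statement is Proposition 2 with all $A_i$ equal. It is trivial for a simplex with one vertex. ∎

## 4 Orthogonal equivariance of learning algorithms

In this section, the symmetry is imposed on the training procedure. We use the leave-one-out model of Haussler et al. (1994).

**Definition 2.** A *learner* receives $m-1$ vectors with binary labels and one test vector, and outputs a random label. It is *orthogonally equivariant* if the law of its output is unchanged when one orthogonal transformation is applied to all $m$ vectors. For $X\in\mathcal E^m$ and $f:\mathcal E\to\{0,1\}$, let $\operatorname{err}(X,f)$ be its probability of error when a uniformly random column of $X$ is the test vector and the other columns are labeled by $f$.

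The learner may be designed with the vocabulary and the class of targets in mind. If there is only one target, an unrestricted learner thus makes no errors. The next proposition, proved in Appendix B, gives the error forced by equivariance.

**Proposition 5.**

(i) For every vocabulary of at most $V$ tokens and every class $\mathcal H$ of binary functions on it, some orthogonally equivariant learner satisfies, for all $X\in\mathcal E^m$ and $f\in\mathcal H$,
$$\operatorname{err}(X,f)\le\frac1{2m}\Big(\log_2|\mathcal H|+\frac d2\log_2V+13d^2\log_2(3d)\Big).$$

(ii) Let $V\ge d\ge2$ and $m\ge\frac d2\log_2V$. There are a vocabulary of at most $V$ unit vectors and a single target $f$ such that every orthogonally equivariant learner has, for some $X\in\mathcal E^m$,
$$\operatorname{err}(X,f)\ge\frac1{2m}\Big(\Big\lfloor\frac d2\Big\rfloor\log_2\frac Vd-1\Big).$$

**Remark 3.** By exchangeability, the bound in (i) also holds for the expected test error after $m-1$ independent samples from any distribution on the vocabulary.

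## 5 Practical considerations

The results above are worst-case statements in exact arithmetic. We point out three limits on their interpretation.

#### The size of the vocabulary

Our upper bound improves on the elementary bound $d\log V$ once $\log V$ exceeds a constant times $d\log d$. It identifies the leading constant for large vocabularies in a fixed dimension. For the dimensions and vocabularies of current language models, the elementary bound is smaller.

#### Learned knowledge

In the lower bound of Proposition 3, the vocabulary is chosen after $Z$. If $Z$ is fitted to the vocabulary, one generic vector already has a different inner product with every token. The proposition describes knowledge that is fixed in advance, such as a known subspace of the embedding.

#### Finite precision

A model that sees rounded inner products may confuse more sentences than those in $[X]$. Our lower bounds continue to hold for such a model. The upper bounds require exact inner products.

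## 6 Summary

In this paper, we measure the information that an orthogonally symmetric model lacks about its embedding. In even dimension $d$, it is $\frac d2\log V+O(d^2\log d)$ in the worst case. This determines the leading constant for both seq2seq regret and equivariant learning, and proves the Erdős–Purdy conjecture on spheres.

Two gaps remain. In odd dimension, our bounds place the coefficient of $\log V$ between $(d-1)/2$ and $d/2$. For point sets that do not lie on a sphere, we obtain the exponent $(d+1)/2$, so we do not prove the unrestricted Erdős–Purdy conjecture.

## References

- E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.
- P. K. Agarwal and M. Sharir. The number of congruent simplices in a point set. *Discrete & Computational Geometry*, 28, 2002.
- F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011.
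- P. Brass, W. Moser, and J. Pach. *Research Problems in Discrete Geometry*. Springer, 2005.
- E. Carlen, E. Lieb, and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis*, 14, 2004.
- N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, and M. Warmuth. How to use expert advice. *Journal of the ACM*, 44, 1997.
- T.-W. Chao and H.-H. H. Yu. When joints meet extremal graph theory. Preprint, 2024.
- F. Chung, R. Graham, P. Frankl, and J. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43, 1986.
- N. G. de Bruijn. A combinatorial problem. *Proc. Koninklijke Nederlandse Akademie van Wetenschappen*, 49, 1946.
- P. Erdős and G. Purdy. Some extremal problems in geometry III. *Proc. 6th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1975.
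- N. Frankl and A. Kupavskii. On the Erdős–Purdy problem and the Zarankiewicz problem for semialgebraic graphs. Preprint, 2021.
- D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.
- Q. Huang, E. Zelikman, S. L. Chen, Y. Wu, G. Valiant, and P. Liang. Lexinvariant language models. *NeurIPS*, 2023. arXiv:2305.16349.
- T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3, 1954.
- Z. Li, Y. Zhang, and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021. arXiv:2010.08515.
- C. Ma and L. Ying. Why self-attention is natural for sequence-to-sequence problems? A perspective from symmetries. arXiv:2210.06741, 2022.
- A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
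- Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.
- S. Villar, D. Hogg, K. Storey-Fisher, W. Yao, and B. Blum-Smith. Scalars are universal: equivariant machine learning, structured like classical physics. *NeurIPS*, 2021.
- M. Warmuth and S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.
- H. Weyl. *The Classical Groups*. Princeton University Press, 1946.
- Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44, 1998.

## A Proof of Proposition 2

Assume that $J$ is nonempty, and let $X=(x_1,\dots,x_k)$ be uniform on $J$. Set
$$s=d+1-k\le d-1,\qquad \eta=(3d)^{-3},\qquad \tau=\log(1/\eta),\qquad T=10d\log(3d).$$

We use *pointwise* information quantities. For functions $x,Y,S$ of $X$, let $p(Y\mid S)$ be the conditional probability evaluated at the realized values, and define the random variables
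$$h(Y\mid S)=-\log p(Y\mid S),\qquad \iota(x;Y\mid S)=\log\frac{p(Y\mid x,S)}{p(Y\mid S)}=h(x\mid S)-h(x\mid Y,S).$$
Both obey the usual chain rules, and $\iota$ is symmetric in $x$ and $Y$. We need two tail bounds:

- If $Y$ takes at most $M$ values for each value of $S$, then $\Pr[h(Y\mid S)>t]\le Me^{-t}$.
- Since $\mathbb E\,e^{-\iota(x;Y\mid S)}\le1$, we have $\Pr[\iota(x;Y\mid S)<-t]\le e^{-t}$.

### A.1 The excess of a vertex

Write $L_j=(x_1,\dots,x_{j-1})$ and $R_j=(x_{j+1},\dots,x_k)$. The *excess* of vertex $j$ is
$$e_j=h(x_j)-\iota(x_j;L_j)-\iota(x_j;R_j)=h(x_j\mid L_j)+h(x_j\mid R_j)-h(x_j).$$
Expanding $h(X)=\log|J|$ from the left and from the right gives, at every outcome,
$$2\log|J|=\sum_jh(x_j)+\sum_je_j.\tag{1}$$
It therefore suffices to find one outcome at which the right side is small.

For $i\ne j$, let $S_{ij}=L_j$ if $j<i$, and $S_{ij}=R_j$ if $j>i$. Note that $S_{ij}$ is also a subtuple of $L_i$ or of $R_i$. Put $c_{ij}=\iota(x_i;x_j\mid S_{ij})$. By the chain rule, $\sum_{j<i}c_{ij}=\iota(x_i;L_i)$ and $\sum_{j>i}c_{ij}=\iota(x_i;R_i)$. Hence
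$$e_i+\sum_{j\ne i}c_{ij}=h(x_i).\tag{2}$$

### A.2 Reflection and resampling

By an *equation* in $z\in\mathbb R^d$ we mean either $\|z-a\|^2=\rho$ or $w^Tz=b$. Its *normal* at $z$ is $z-a$ or $w$, respectively.

**Lemma 1.** A finite system of equations that includes a sphere equation has at most two solutions at which the normals span $\mathbb R^d$.

*Proof.* Subtract one sphere equation, with center $a$, from the other sphere equations. The system becomes that sphere equation together with linear equations. Let $E$ be the span of the normals of these linear equations. The original normals at $z$ span $E+\mathbb R(z-a)$. If this is $\mathbb R^d$ for some $z$, then $\dim E\ge d-1$. All solutions then lie on one line, which meets the sphere at most twice. ∎

The next lemma shows that the directions supplied by one sample can usually be recovered from fresh samples of no greater cost.

**Lemma 2.** On a finite probability space, let $W$ be a random subspace of $\mathbb R^D$, let $c$ be a real random variable, and let $B$ be any random variable. Fix $\theta>0$. For $\lambda\in\mathbb R$, let $K(\lambda)$ be the common kernel of all linear functionals $\alpha$ such that
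$$\Pr[\alpha|_W\ne0,\ c\le\lambda\mid B]<\theta.$$
Then $\Pr[W\not\subset K(c)]\le D\theta$.

The subspace $K(\lambda)$ depends only on $\lambda$ and the value of $B$. As a function of $\lambda$, it is an increasing, right-continuous step function. By its definition it has the following property:

$(\ast)$ If $\alpha$ does not vanish on $K(\lambda)$, then a fresh sample $(W',c')$, drawn given $B$, satisfies $\alpha|_{W'}\ne0$ and $c'\le\lambda$ with probability at least $\theta$.

*Proof of Lemma 2.* Condition on $B$, and call an outcome bad if $W\not\subset K(c)$. Take a bad outcome $\omega_1$ with the largest value of $c$. There is a functional $\alpha_1$ that does not vanish on $W(\omega_1)$ and satisfies
$$\Pr[\alpha_1|_W\ne0,\ c\le c(\omega_1)]<\theta.$$
Delete all bad outcomes at which $\alpha_1|_W\ne0$. They include $\omega_1$, and by the choice of $\omega_1$ their probability is less than $\theta$.

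Repeat with the remaining bad outcomes. The functional $\alpha_a$ is nonzero on $W(\omega_a)$ and zero on $W(\omega_b)$ for all $b>a$. So the functionals are linearly independent, and all bad outcomes are deleted within $D$ steps. ∎

### A.3 Clues about a vertex

A *clue* about $x_j$ consists of:

- a subtuple $S$ of $L_j$ or of $R_j$;
- a function $Y$ of $X$;
- a finite system of equations, determined by $(S,Y)$, that $z=x_j$ always satisfies.

Its *normal space* $W$ is the span of the normals at $x_j$, and its *cost* is $c=\iota(x_j;Y\mid S)$. Both are functions of $(x_j,S,Y)$. For a clue $\sigma$, let $K_\sigma(\lambda)$ be the subspace of Lemma 2 with $B=(x_j,S)$ and $\theta=\eta$.

Each ordered pair $i\ne j$ gives two clues.

**The sphere clue $\sigma_{ij}$, about $x_i$.** Take $S=S_{ij}$, $Y=x_j$, and the equation $\|z-x_j\|^2=\delta_{ij}^2$. The normal space is $\mathbb R(x_i-x_j)$, and the cost is $c_{ij}$.

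**The flat clue $\varphi_{ij}$, about $x_j$.** Define
$$U_{ij}=\begin{cases}K_{\sigma_{ij}}(c_{ij})&\text{if this subspace contains }x_i-x_j,\\ \mathbb R^d&\text{otherwise.}\end{cases}$$
This is a function of $(x_i,x_j,S_{ij})$, and $x_j\in x_i+U_{ij}$ always holds. Given $(x_i,S_{ij})$, the possible values of $U_{ij}$ form a chain of nonzero subspaces, so there are at most $d$ of them.

Take $S=S_{ij}$, $Y=(x_i,U_{ij})$, and linear equations defining the flat $x_i+U_{ij}$. The normal space is $U_{ij}^\perp$. By the chain rule, the cost is
$$c_{ij}+h(U_{ij}\mid x_i,S_{ij}).\tag{3}$$

From now on, "clue" means one of these. Each vertex has $2(k-1)\le2d$ clues. Let $P=\operatorname{span}\{x_i-x_1:2\le i\le k\}$, which has dimension $d-s$.

**Lemma 3.** With probability at least $1/2$, the following holds for every $j$. Suppose that $\sigma_1,\dots,\sigma_s$ are clues about $x_j$, possibly repeated, and that vectors $w_a\in K_{\sigma_a}(\lambda_a)$ satisfy $P+\operatorname{span}(w_1,\dots,w_s)=\mathbb R^d$. Then
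$$e_j\le\lambda_1+\dots+\lambda_s+T.$$

*Proof.* Fix $j$ and the list of clues. Write $x=x_j$, and let $(S_a,Y_a)$ belong to $\sigma_a$. Let $F$ be the event that the conclusion fails for some choice of the $w_a$ and $\lambda_a$.

*Step 1: resample the clues.* Given $X$, draw independent $Y'_a\sim p(\cdot\mid x,S_a)$ for $a=1,\dots,s$. Let $W'_a$ and $c'_a$ be the resulting normal spaces and costs. Define the event
$$G=\Big\{P+\sum_aW'_a=\mathbb R^d\ \text{ and }\ \iota(x;L_j)+\iota(x;R_j)+\sum_ac'_a<h(x)-T\Big\}.$$

Fix an outcome in $F$, with witnesses $w_a,\lambda_a$, and fix a basis $v_1,\dots,v_{d-s}$ of $P$. We replace the $w_a$ one at a time while keeping a basis of $\mathbb R^d$. At step $a$, the functional
$$\alpha(w)=\det(v_1,\dots,v_{d-s},w'_1,\dots,w'_{a-1},w,w_{a+1},\dots,w_s)$$
is nonzero at $w_a\in K_{\sigma_a}(\lambda_a)$. By $(\ast)$, with conditional probability at least $\eta$ we have $c'_a\le\lambda_a$ and can choose $w'_a\in W'_a$ with $\alpha(w'_a)\ne0$. If all steps succeed, then $G$ holds, because $e_j>\sum_a\lambda_a+T$. Therefore
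$$\Pr[G]\ge\eta^s\Pr[F].\tag{4}$$

*Step 2: separate the two sides.* Call $a$ *left* if $S_a$ is a subtuple of $L_j$, and *right* otherwise. Let $\mathbf L$ consist of $L_j$ and the left variables $Y'_a$. It determines a system of equations satisfied by $x$, namely $\|z-x_i\|^2=\delta_{ij}^2$ for $i<j$ and the equations of the resampled left clues. Let $W_L$ be the span of their normals at $x$, and put
$$c_L=\iota(x;L_j)+\sum_{a\text{ left}}c'_a,\qquad q_L(\mathbf L)=p(L_j)\prod_{a\text{ left}}p(Y'_a\mid S_a).$$
Here $W_L$ and $c_L$ are functions of $(x,\mathbf L)$, and $q_L$ is a probability distribution. On its support, the conditional law of $\mathbf L$ given $x$ is
$$p(L_j\mid x)\prod_{a\text{ left}}p(Y'_a\mid x,S_a)=q_L(\mathbf L)\,e^{c_L}.$$
Define $\mathbf R,W_R,c_R,q_R$ in the same way on the right. Then
$$G=\{W_L+W_R=\mathbb R^d,\ c_L+c_R<h(x)-T\}.$$

Draw a fresh copy $\mathbf R^*$ of $\mathbf R$ given $x$, and let $G^*$ be this event with $\mathbf R^*$ in place of $\mathbf R$. A triple $(x,\mathbf L,\mathbf R^*)$ in the support that belongs to $G^*$ has probability
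$$q_L(\mathbf L)\,q_R(\mathbf R^*)\,e^{c_L+c_R^*-h(x)}\le q_L(\mathbf L)\,q_R(\mathbf R^*)\,e^{-T}.$$
The combined system includes a sphere equation because $k\ge2$. By Lemma 1, each pair $(\mathbf L,\mathbf R^*)$ occurs in at most two such triples. Hence
$$\Pr[G^*]\le2e^{-T}.\tag{5}$$

*Step 3: compare $G$ with $G^*$.* We may assume that $\Pr[G]>0$. Apply Lemma 2 in the exterior algebra $\bigwedge\mathbb R^d$, of dimension $2^d$, with
$$W=\textstyle\bigwedge W_R,\qquad c=c_R,\qquad B=x,\qquad\theta=2^{-d-1}\Pr[G].$$
With probability at least $\Pr[G]/2$, both $G$ and $W\subset K(c_R)$ hold.

Fix such an outcome, and let $\xi$ be the wedge product of a basis of $W_L$ (with $\xi=1$ if $W_L=0$). Let $\alpha(\zeta)$ be the degree-$d$ coefficient of $\xi\wedge\zeta$. For any subspace $E$, this functional is nonzero on $\bigwedge E$ exactly when $W_L+E=\mathbb R^d$. It is thus nonzero on $K(c_R)$. By $(\ast)$, the event $G^*$ has conditional probability at least $\theta$. Therefore
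$$\Pr[G^*]\ge2^{-d-2}\Pr[G]^2.\tag{6}$$

Combining (4)–(6) gives $\Pr[F]\le\eta^{-s}\,2^{(d+3)/2}e^{-T/2}$. There are at most $(d+1)(2d)^s$ choices of $j$ and of the list of clues. Since $2d/\eta\le(3d)^4$ and $s\le d-1$, the total failure probability is at most
$$(d+1)\,2^{(d+3)/2}\,(3d)^{4(d-1)-5d}\le\tfrac12.\qquad∎$$

### A.4 Choosing an outcome

Consider the following conditions, for all $i$ and all $j\ne i$:

- (a) $h(x_i)\le\log|A_i|+\tau$;
- (b) $c_{ij}\ge-\tau$;
- (c) $h(U_{ij}\mid x_i,S_{ij})\le\tau$;
- (d) each of the clues $\sigma_{ij}$ and $\varphi_{ij}$ satisfies $W\subset K(c)$.

By the two tail bounds and Lemma 2, the probability that any of them fails is at most
$$k\eta+k(k-1)(1+d+2d)\eta\le10d^3\eta<\tfrac12.$$
So some outcome satisfies (a)–(d) and the conclusion of Lemma 3. We fix it. The rest of the proof is deterministic.

Let $K_j(\lambda)$ be the sum of $K_\sigma(\lambda)$ over all clues $\sigma$ about $x_j$. For $\lambda\ge0$, define
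$$D_j(\lambda)=\begin{cases}(P+K_j(\lambda))^\perp&\text{if }\lambda<e_j,\\ 0&\text{otherwise.}\end{cases}$$
These are subspaces of the $s$-dimensional space $P^\perp$. Each $D_j$ is a decreasing, right-continuous step function of $\lambda$. We need two properties of these subspaces.

**They account for the excess.** For every $j$,
$$e_j\le T+\int_0^\infty\dim D_j(\lambda)\,d\lambda.\tag{7}$$
This is clear if $e_j\le0$, or if $D_j(\lambda)\ne0$ for all $\lambda\in[0,e_j)$. Otherwise $P+K_j(\lambda)=\mathbb R^d$ for some $\lambda\in[0,e_j)$. For $1\le a\le s$, let $\lambda_a$ be the least $\lambda\ge0$ with $\dim(P+K_j(\lambda))\ge d-s+a$. The integral equals $\sum_a\lambda_a$. For each $a$ in turn, some clue $\sigma_a$ has a vector $w_a\in K_{\sigma_a}(\lambda_a)$ outside $P+\operatorname{span}(w_1,\dots,w_{a-1})$. Lemma 3 now gives (7).

**They become orthogonal.** For $i\ne j$,
$$D_i(\lambda)\perp D_j(\lambda)\qquad\text{whenever }\lambda\ge c_{ij}+\tau.\tag{8}$$
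Indeed, (d) for the sphere clue gives $U_{ij}=K_{\sigma_{ij}}(c_{ij})\subset K_i(\lambda)$. By (3) and (c), the flat clue has cost at most $\lambda$, so (d) also gives $U_{ij}^\perp\subset K_j(\lambda)$. Hence $D_i(\lambda)\subset U_{ij}^\perp$ and $D_j(\lambda)\subset U_{ij}$.

### A.5 Charging the excess to orthogonal directions

For a nonzero vector $u\in D_i(0)$, the set of $\lambda$ with $u\in D_i(\lambda)$ is an interval $[0,\mu)$, where $0<\mu\le e_i$. Call $\mu$ the *level* of the pair $(i,u)$. Only finitely many levels occur.

Choose pairs $(i_1,u_1),(i_2,u_2),\dots$ greedily. At each step, take a pair of largest level whose vector is orthogonal to all vectors chosen so far, and stop when there is none. The vectors lie in $P^\perp$, so at most $s$ pairs are chosen. Their levels satisfy $\mu_1\ge\mu_2\ge\cdots$.

A nonzero vector of $D_j(\lambda)$ has level greater than $\lambda$. It cannot be orthogonal to all $u_a$ with $\mu_a>\lambda$, since the procedure would then have chosen one more pair of level greater than $\lambda$. Therefore
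$$\dim D_j(\lambda)\le\#\{a:\ \mu_a>\lambda,\ u_a\not\perp D_j(\lambda)\}.$$

Consider an index $a$ counted on the right. If $j=i_a$, then $\lambda<e_{i_a}$. If $j\ne i_a$, then $u_a\in D_{i_a}(\lambda)$, and (8) forces $\lambda<c_{i_aj}+\tau$. This last bound is nonnegative by (b). Integrating over $\lambda$, summing over $j$, and using (2) and (a), we get
$$\sum_j\int_0^\infty\dim D_j(\lambda)\,d\lambda\le\sum_a\Big(e_{i_a}+\sum_{j\ne i_a}(c_{i_aj}+\tau)\Big)=\sum_a\big(h(x_{i_a})+(k-1)\tau\big)\le s(\log V+k\tau).$$

Together with (1), (7) and (a), this gives
$$2\log|J|\le\sum_i\log|A_i|+s\log V+k(s+1)\tau+kT.$$
Since $k\le2d$ and $s+1\le d$, the last two terms add up to at most $26d^2\log(3d)$. This proves Proposition 2. ∎

## B Proof of Proposition 5

**(i)** We use randomized halving (see Cesa-Bianchi et al., 1997). The learner puts all $m$ vectors, including the test vector, in a uniformly random order and computes their Gram matrix. It then forms the set $\Sigma\subset\{0,1\}^m$ of all label vectors $(f(x'_1),\dots,f(x'_m))$, where $f\in\mathcal H$ and $X'\in\mathcal E^m$ has this Gram matrix. Thus $|\Sigma|\le|\mathcal H|\,N(\mathcal E,0)$.

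Among the elements of $\Sigma$ that agree with all labels preceding the test position, let $\rho$ be the fraction that have label $1$ at that position. If there are no such elements, set $\rho=0$. The learner predicts $1$ with probability
$$g=\min\Big\{1,\ \tfrac12\log_2\frac1{1-\rho}\Big\}.$$
It uses the vectors only through their Gram matrix, so it is orthogonally equivariant.

Since $\rho(1-\rho)\le\frac14$, we also have $1-g\le\frac12\log_2\frac1\rho$. Fix the order, and let $\Sigma_t$ be the set of elements of $\Sigma$ that agree with the first $t$ true labels. If position $t$ is the test position, the probability of error is at most $\frac12\log_2(|\Sigma_{t-1}|/|\Sigma_t|)$, whichever label is correct. These bounds sum over $t$ to at most $\frac12\log_2|\Sigma|$.

The test position is uniform and independent of the order. Hence $\operatorname{err}(X,f)\le\frac1{2m}\log_2\big(|\mathcal H|\,N(\mathcal E,0)\big)$, and Proposition 3 gives the claim.

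**(ii)** Let $b=\lfloor d/2\rfloor$ and $t=\lfloor\log_2(V/b)\rfloor$. Then $t\ge\max\{1,\log_2(V/d)\}$ and $bt\le m$. Let $\mathcal E$ consist of $2^t$ equally spaced unit vectors in each of $b$ orthogonal planes. Label each polygon by a de Bruijn cycle, that is, a cyclic binary word of length $2^t$ in which every word of length $t$ occurs exactly once (de Bruijn, 1946). This defines $f$.

In each polygon, independently, choose a uniformly random starting vertex and take $t$ consecutive vertices. List these $bt$ vectors, and extend the list to length $m$ by repeating the first one. The Gram matrix of the resulting $X$ does not depend on the random choices, while its first $bt$ labels are independent fair bits.

The prediction of an equivariant learner depends only on the Gram matrix and the training labels. It is therefore wrong with probability $1/2$ at each of the positions $2,\dots,bt$. So $\mathbb E\,\operatorname{err}(X,f)\ge(bt-1)/(2m)$, and some $X$ has error at least this large. ∎
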